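# The Exact Price of Precedence: Optimal Centralized Broadcast in Arbitrarily Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study centralized, online, uncoded broadcast over unit-capacity directed links whose availability changes arbitrarily. The Universal Max-Weight policy of Sinha and Modiano plans on a virtual network, in which a packet may cross the links of its route in any order. We determine the exact worst-case cost of carrying out such a broadcast plan physically.

Let $W$ be the sum, over all nodes, of the peak virtual backlog on their incoming links. A new rule, *Tight-Cut Forwarding* (TCF), leaves at most $W$ packets missing at any node. It also delivers $k$ packets from one source to every node using the service of $\sum_{i=1}^k\lceil W/i\rceil$ virtual packets. Neither bound can be lowered in general.

For $n$-node networks in which every source can reach every node in every slot, we show that the optimal worst-case time to broadcast $k$ packets is exactly
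$$\sum_{i=1}^k\left\lceil \frac{n-1}{i}\right\rceil .$$
In these networks, for arrivals of rate $1-\epsilon\ge 1/2$ and bounded burstiness, the optimal worst-case packet delay is $(1+o(1))\,n\ln n/\epsilon$. This holds for unicast, multicast and broadcast alike. For a single source, network coding achieves time $k+n-2$ and delay $O(n/\epsilon)$.

## I. Introduction

A node cannot forward a packet before receiving it. The Universal Max-Weight (UMW) policy of Sinha and Modiano [1] sets this *precedence constraint* aside. It chooses routes and link activations in a virtual network, and then moves the physical packets along the chosen routes by a priority rule.

The analysis of that last step is pathwise, so it applies to any sequence of link activations. However, its backlog bound grows by a factor $2m+1$ at every hop, where $m$ is the number of links, and it gives no deadline for an individual packet. We ask what the precedence constraints really cost when the links vary arbitrarily. For broadcast, the worst-case answer is an exact formula.

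Three lines of work bear on this question.

For **Broadcast** in a fixed graph, Edmonds' theorem [2] shows that forwarding attains the minimum cut. Dynamic throughput-optimal policies appear in [1], [4], [5], and completion time is studied in [16]. The policy of [6] handles random topology changes in acyclic networks. Edmonds' theorem fails when the trees must respect time [7], and several versions of the resulting packing problem are NP-complete [8].

In **Token Dissemination**, $k$ packets must reach all nodes of a connected undirected graph that an adversary redraws in every slot [9]. If each node must choose one packet for all its neighbors before seeing the graph, there are lower bounds of $\Omega(n\log k)$ [9] and $\Omega(nk/\log n)$ [10]. We use the other standard model, in which a packet is chosen for each current link. The closest earlier results in this model are:

- an *offline* schedule of length $O((n+k)\log^2 n)$, due to Dutta et al. [10];
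- a centralized randomized *online* algorithm taking $\tilde O((n+k)\sqrt n)$ slots against an oblivious adversary, due to Augustine et al. [11].

With **Network Coding** [12], [13], $O(n+k)$ slots suffice in these networks [14]. This raises the question of how much is lost when nodes may only store, copy and forward.

Our policy, TCF, does not send packets along the virtual routes. It uses the virtual queues to limit how many packets may be missing from each *set* of nodes, and it serves the sets that have reached their limit. We prove the following.

1. **Exact Backlog:** On every sample path, no node misses more than $W$ packets, where $W$ is the sum of the peak virtual backlogs into the nodes. This bound is attained (Theorem 1).

2. **Exact Conversion Cost:** Define
$$\tau(N,k)=\sum_{i=1}^k\lceil N/i\rceil = k+N\ln\min\{k,N\}+O(N).$$
The service of $\tau(W,k)$ virtual packets suffices to broadcast $k$ real packets from one source. No online policy can guarantee this with fewer (Theorem 2).

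3. **Exact Completion Time:** Suppose every source can reach every node in every slot. Then the optimal worst-case online broadcast time is $\tau(n-1,k)$ (Theorem 3). TCF is deterministic and allows directed graphs and an adaptive adversary. It improves both earlier bounds above, including the offline one.

4. **Sharp Throughput-Delay Tradeoff:** In the same networks, with bounded burstiness and arrival rate $1-\epsilon\ge1/2$, the optimal worst-case delay is $(1+o(1))\,n\ln n/\epsilon$ (Theorem 4). For one source, this exceeds the delay of network coding by a factor $\Omega(\log n)$.

TCF is centralized. The matching lower bounds use one-way links, so for undirected networks we claim only the upper bounds.

Our basic step adapts the uncrossing argument in Lovász's proof of Edmonds' theorem [3]. Backlogs indexed by node sets were used by Massoulié et al. [4]. The adversary in our lower bounds is a harmonic argument in the spirit of [9] and [15].

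Section II gives the model and Section III defines TCF. Section IV treats virtual schedules, and Section V treats connected networks. Section VI describes the implementation and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Network Model

There is a set $V$ of $n\ge2$ nodes. In slot $t=1,2,\dots$, a set $E_t$ of directed links is *active*. The sequence $(E_t)$ is arbitrary. In a wireless network, $E_t$ is the interference-free set chosen by the link scheduler.

Each active link carries at most one packet, and different links may carry different packets. A node keeps what it receives. A packet received in slot $t$ can be forwarded from slot $t+1$ on.

A *cut* is a nonempty proper subset of $V$. The link $(u,v)$ *enters* $S$ if $u\notin S$ and $v\in S$. We write $S+u$ for $S\cup\{u\}$.

### B. Traffic Model

Each packet arrives at its *source* at the start of a slot and may be sent in that slot. Different packets may have different sources. Unless stated otherwise, every node is a destination. The *delay* of a packet is the number of slots from its arrival through its delivery to the last destination.

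The network is **connected** if, for every $t$, every node is reachable from every source in the graph $(V,E_t)$. Connectivity is assumed only where stated.

### C. Policy-Space

A *forwarding policy* stores, copies and forwards packets. An *online* policy knows the whole history and the current set $E_t$, but not the future.

The adversary chooses $E_t$ knowing the history, including any past random choices of the policy. Against a deterministic policy, such an adversary is simply a fixed sequence of graphs.

### D. Virtual Schedules

A *virtual schedule* injects virtual packets at the start of slots. Each virtual packet has a root and a spanning tree directed away from that root. It immediately adds one job to the queue $Q_e$ of every link $e$ of its tree. Every active link with a nonempty queue then completes one job. This is the virtual network of [1] for broadcast traffic.

The queues start empty, and the policy learns of each virtual packet when it is injected. Define
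$$Q(S)=\sum_{e\text{ enters }S}Q_e,\qquad K_u=\text{the largest value of }Q(\{u\})\text{ so far},\qquad W=\sum_{u\in V}K_u .$$
The peaks $K_u$ are updated after every injection.

## III. Overview of the TCF Policy

Each packet has one or more *tickets*. Tickets are bookkeeping devices, and more tickets make a packet more urgent. Between slots, a node holds a ticket exactly when it holds the corresponding packet. The *deficit* of a set $S$ is
$$M(S)=\text{the number of tickets held by no node of }S .$$

We always have $M(V)=0$. Each ticket contributes the indicator that $S$ lies inside its set of non-holders. Hence $M$ is supermodular:
$$M(S)+M(T)\le M(S\cap T)+M(S\cup T).$$

A **budget** is an integer-valued submodular function $b$ with $M(S)\le b(S)$ for every cut $S$. A cut is **tight** if equality holds.

> **Lemma 1.** If a link $(u,v)$ enters some tight cut, then the union $U$ of all tight cuts that it enters is tight.

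*Proof.* Let $S$ and $T$ be two such cuts. Both $S\cap T$ and $S\cup T$ contain $v$ and omit $u$, so they are cuts. The function $b-M$ is submodular, is nonnegative on cuts, and vanishes at $S$ and $T$. It therefore vanishes at $S\cup T$. ∎

> **Definition 1 (Tight-Cut Forwarding).** Process the links of the slot one at a time, in any order.
>
> If $(u,v)$ enters no tight cut, leave it idle. Otherwise let $U$ be as in Lemma 1. Choose a ticket that $u$ held before the slot's transmissions began and that no node of $U$ now holds. Send its packet, and count $v$ as holding that ticket.
>
> At the end of the slot, give every node all the tickets of the packets it holds.

One transmission thus lowers the deficit of *every* tight cut that the link enters. The final step can only lower deficits. For each of the two budgets used below, we prove that the required ticket exists.

Both budgets contain an additive integer counter $j\ge0$. A **raise** gives additional tickets to some packets. If no node misses more than $c$ of the new tickets, then no cut's deficit grows by more than $c$. Adding $c$ to $j$ therefore preserves the budget. We call $c$ the **charge** of the raise.

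Service pays off the counter. Once a packet has more tickets than a single node is allowed to miss, it has been delivered everywhere. To total the charges we use the identity
$$\tau(N,k)=k+\sum_{w\ge1}\min\left\{k,\left\lfloor\frac{N-1}{w}\right\rfloor\right\},\qquad N,k\ge1. \tag{1}$$
Since $\lceil N/i\rceil=1+\lfloor (N-1)/i\rfloor$, both sides equal $k$ plus the number of pairs of positive integers $(i,w)$ with $i\le k$ and $iw\le N-1$.

## IV. Virtual Queues as Cut Budgets

### A. Restoring the Precedence Constraints

Given a virtual schedule, set
$$b(S)=j+Q(S)+\sum_{u\notin S}K_u. \tag{2}$$
This is a directed cut function plus a modular function, so it is submodular. TCF processes only the links that complete a virtual job, and $Q_e$ is decreased immediately after $e$ is processed.

> **Lemma 2.** If (2) is a budget before the transmissions of a slot, then TCF always finds the required ticket, and (2) remains a budget.

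*Proof.* Suppose (2) is a budget when $e=(u,v)$ is processed, and let $U$ be as in Lemma 1. Let $r$ be the number of links into $u$ already processed in this slot. Then $Q(\{u\})\le K_u-r$.

A link entering $U+u$ enters either $U$ or $\{u\}$. The link $e$ enters $U$ but not $U+u$, and $Q_e\ge1$. Hence
$$Q(U+u)\le Q(U)-1+K_u-r,$$
which gives $b(U+u)\le b(U)-r-1$.

We have $M(U)=b(U)$ and $M(U+u)\le b(U+u)$. The latter also holds when $U+u=V$, because $j\ge0$. Therefore
$$M(U)-M(U+u)\ge r+1 .$$
The left side counts the tickets held by $u$ and by no node of $U$. At most $r$ of them reached $u$ in this slot, so one of them can be sent.

Completing the job lowers $b$ by one on the cuts that $e$ enters. On those that were tight, the transmission also lowers $M$ by one. The others had slack at least one. This last observation also covers the case in which $e$ enters no tight cut. ∎

### B. The Physical Backlog

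> **Theorem 1.** Suppose that one virtual packet is injected with each arriving packet and is rooted at its source. Under TCF, on every sample path and at all times, each node misses at most $W$ of the packets that have arrived.
>
> For any prescribed positive peaks $K_u$ at the non-source nodes, there is a single-source instance in which every forwarding policy, even one that knows the future, leaves some node missing $W$ packets.

*Proof.* Give each packet one ticket and keep $j=0$. An arrival raises $M(S)$ by one only if $S$ omits the source. In that case the virtual tree enters $S$, so $Q(S)$ rises by at least one. Increases in the peaks only raise $b$.

By Lemma 2, (2) is always a budget. Hence
$$M(\{v\})\le Q(\{v\})+\sum_{u\ne v}K_u\le W .$$
The lower bound is proved in Appendix A. ∎

In particular, if every virtual queue stays at most $F$, then every node misses at most $mF$ packets. For broadcast traffic, replacing the packet scheduler of UMW by TCF thus turns the exponential factor in the bound of [1] into a linear one.

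### C. Delivering Every Packet

A backlog bound still allows a particular packet to wait forever. The next theorem gives the exact amount of service needed to finish a broadcast.

> **Theorem 2.** Let a source $s$ hold $k\ge1$ packets initially. Consider any virtual schedule rooted at $s$ in which $W$ never exceeds an integer $\overline W\ge1$. Under TCF with raises, every node holds all $k$ packets whenever at least $\tau(\overline W,k)$ virtual packets have been injected and the virtual queues are empty. The policy need not know $\overline W$.
>
> For every $\overline W$ and $k$, no online forwarding policy can guarantee this with fewer virtual packets on $\overline W+1$ nodes.

*Proof.* See Appendix B for the upper bound and Appendix C for the lower bound. ∎

## V. Optimal Control of Connected Networks

In a connected network, the graph of each slot plays the role of one virtual packet. The budget simplifies to
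$$b(S)=j+n-1-|S|, \tag{3}$$
and TCF processes all the active links.

> **Lemma 3.** Let the network be connected. Suppose (3) is a budget with $j\ge1$ before the transmissions of a slot. Then TCF always finds the required ticket, and after the slot (3) is a budget with $j-1$ in place of $j$.

*Proof.* Let $M_0$ be the deficit before the transmissions. Consider a link $(u,v)$ and its set $U$.

If $U+u$ is a cut, then $M_0(U+u)\le b(U)-1$. If $U+u=V$, then $M_0(U+u)=0<j=b(U)$. In both cases
$$M(U)=b(U)>M_0(U+u).$$
So some ticket now missing throughout $U$ was held in $U+u$ before the transmissions. It must have been held by $u$.

Suppose a cut $S$ is tight after the slot. Deficits only decrease during the transmissions, so $S$ was tight throughout. Since $b(S)\ge j\ge1$, some packet is missing throughout $S$, and its source lies outside $S$. By connectivity, an active link enters $S$. Processing that link lowered $M(S)$, a contradiction.

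Hence every cut has slack at least one after the slot. ∎

### A. The Optimal Completion Time

**Algorithm 1: TCF for $k$ packets in a connected network**

Give each packet one ticket and set $j=k$. In each slot, until the broadcast is complete:

1. **[Raise]** If $j=0$, give every packet one more ticket, and set $j$ to the largest number of packets missing at any node.
2. **[Forwarding]** Apply Definition 1 with the budget (3).
3. **[Counter Update]** Decrease $j$ by one.

> **Theorem 3.** In every connected network, Algorithm 1 broadcasts $k$ initially present packets, with arbitrary sources, within
> $$\tau(n-1,k)=\sum_{i=1}^k\left\lceil\frac{n-1}{i}\right\rceil$$
> slots. For every $n$ and $k$, an adversary can force every online forwarding policy to use this many slots, even with one source and strongly connected directed graphs.

*Proof.* Initially $M(S)\le k\le b(S)$ for every cut. Raises preserve the budget, and Lemma 3 shows that steps 2 and 3 do as well.

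Consider the raise from $w$ to $w+1$ tickets per packet, and let $\ell$ be its charge. Some node $v$ misses $\ell$ packets while $j=0$, so
$$w\ell=M(\{v\})\le n-2 .$$
Thus $\ell\le\min\{k,\lfloor (n-2)/w\rfloor\}$.

The number of slots is at most $k$ plus the sum of the charges. By (1), this is at most $\tau(n-1,k)$. The lower bound is proved in Appendix C. ∎

### B. The Optimal Throughput-Delay Tradeoff

Call the arrivals *$(1-\epsilon,\beta)$-bounded* if any $L$ consecutive slots contain at most $(1-\epsilon)L+\beta$ arrivals. A connected network may have a cut of capacity one, so one packet per slot is the highest rate that can be guaranteed.

> **Theorem 4.** Consider connected networks with $(1-\epsilon,\beta)$-bounded arrivals, where $0<\epsilon\le1/2$ and $\beta\ge1$.
>
> (a) TCF with a suitable sequence of raises delivers every packet to every node with delay at most
> $$\frac{(1+o(1))\,n\ln n+\beta}{\epsilon}.$$
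> The term $o(1)$ depends only on $n$ and vanishes as $n\to\infty$.
>
> (b) For $n\ge3$, every online forwarding policy has worst-case delay at least
> $$\frac{(n-2)\big(\ln(n-2)-2\big)}{\epsilon},$$
> even if there is one source and only one fixed node must receive the packets.

*Proof.* See Appendix D. ∎

Part (a) serves any mix of destination sets, and part (b) already holds for unicast. Unicast, multicast and broadcast therefore have the same optimal worst-case delay to leading order.

The upper bounds extend to larger cuts, which gives an online form of Edmonds' theorem.

> **Corollary 1.** Suppose there is one source, and in every slot it has $\lambda$ link-disjoint paths to each other node. Then an online forwarding policy broadcasts $k$ packets in $\tau(n-1,\lceil k/\lambda\rceil)$ slots.
>
> If any $L$ consecutive slots contain at most $\lambda((1-\epsilon)L+\beta)$ arrivals, the delay bound of Theorem 4(a) holds with $\beta+1$ in place of $\beta$.

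*Proof.* Edmonds' theorem [2] states that such a graph contains $\lambda$ link-disjoint spanning trees directed away from the source. Deal the packets cyclically among $\lambda$ independent instances of TCF, and give each instance one tree in every slot. ∎

### C. Comparison with Network Coding

The following is a standard consequence of [12], [13], included for comparison.

> **Proposition 1.** In a connected network with one source, linear network coding over a sufficiently large field broadcasts $k$ packets online in $k+n-2$ slots. For $(1-\epsilon,\beta)$-bounded arrivals, it achieves delay at most $2\lceil (n-2+\beta)/\epsilon\rceil$.

*Proof.* See Appendix E. ∎

Coding and forwarding therefore guarantee the same throughput in these networks, but their worst-case delays differ by a factor $\Omega(\log n)$.

## VI. Implementation

The set $U$ for a link $(u,v)$ is found by one maximum-flow computation. Tickets held by every node can be ignored. Let $Z$ be the number of remaining tickets. It is at most $n(j+W)$ under (2), and at most $n(j+n)$ under (3).

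Build a flow network on the nodes and these tickets, with source $u$ and sink $v$. Its arcs are:

- each link $e$, with capacity $Q_e$;
- $(x,v)$ for each node $x\ne v$, with capacity $K_x$;
- $(u,z)$ for each ticket $z$, with capacity one;
- $(z,x)$ for each holder $x$ of the ticket $z$, with infinite capacity.

For the budget (3), take $Q_e=0$ and $K_x=1$.

Among the flow cuts whose sink side meets $V$ in $S$, the least capacity is
$$Q(S)+\sum_{x\notin S}K_x+Z-M(S).$$
This is $b(S)-M(S)$ plus a known constant. The maximum flow value therefore shows whether $(u,v)$ enters a tight cut. If it does, $U$ consists of the nodes that are unreachable from $u$ in the residual network.

The computation needs the holdings of all nodes, which is why TCF is centralized. Under (3), it needs no information about links not yet processed. The links of a slot may then be revealed one at a time.

## VII. Conclusion

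We have determined the worst-case cost of restoring the precedence constraints for online, uncoded broadcast. A virtual schedule with total peak backlog $W$ can be carried out with at most $W$ packets missing at any node. Completing a single-source broadcast takes the service of at most $W\ln W+O(W)$ additional virtual packets. In connected directed networks, the same rule attains the exact optimal completion time and the asymptotically optimal delay.

We have not determined whether the logarithm is necessary when all links are two-way, or when the future topology is known. We also leave open whether a distributed policy can approach these bounds.

## References

[1] A. Sinha and E. Modiano, "Optimal control for generalized network-flow problems," arXiv:1611.08641.

[2] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, 1973.

[3] L. Lovász, "On two minimax theorems in graph," *J. Combin. Theory Ser. B*, vol. 21, 1976.

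[4] L. Massoulié, A. Twigg, C. Gkantsidis and P. Rodriguez, "Randomized decentralized broadcasting algorithms," *IEEE INFOCOM*, 2007.

[5] A. Sinha, G. Paschos and E. Modiano, "Throughput-optimal multi-hop broadcast algorithms," arXiv:1604.00446.

[6] A. Sinha, L. Tassiulas and E. Modiano, "Throughput-optimal broadcast in wireless networks with dynamic topology," arXiv:1604.00576.

[7] D. Kempe, J. Kleinberg and A. Kumar, "Connectivity and inference problems for temporal networks," *J. Comput. System Sci.*, vol. 64, 2002.

[8] V. Campos, R. Lopes, A. Marino and A. Silva, "Edge-disjoint branchings in temporal graphs," arXiv:2002.12694.

[9] F. Kuhn, N. Lynch and R. Oshman, "Distributed computation in dynamic networks," *ACM STOC*, 2010.

[10] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun and E. Viola, "Global information sharing under network dynamics," arXiv:1409.7771.

[11] J. Augustine, C. Avin, M. Liaee, G. Pandurangan and R. Rajaraman, "Information spreading in dynamic networks under oblivious adversaries," arXiv:1607.05645.

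[12] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[13] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[14] B. Haeupler, "Analyzing network coding gossip made easy," *ACM STOC*, 2011.

[15] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," *ACM STOC*, 1987.

[16] G. Emdin, R. Guerraoui and A. Paramonov, "On the completion time of broadcast," arXiv:2611.37489.

## Appendix

### A. Proof of the Lower Bound in Theorem 1

Take the path $0\to1\to\dots\to n-1$ with source $0$. Let link $i$ be the link into node $i$, and let $\kappa_1,\dots,\kappa_{n-1}\ge1$ be the prescribed peaks.

Run stages $i=1,\dots,n-1$. Stage $i$ has two parts of $\kappa_i$ slots each:

- In the first part, one packet arrives per slot, and all links except link $i$ are active.
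- In the second part, nothing arrives, and only link $i$ is active.

Every active link completes a job, the virtual queues are empty after each stage, and the peak of $Q_i$ is $\kappa_i$.

Let $L_i$ be the number of packets missing at node $i$. Then $L_0=0$ and $L_i\ge L_{i-1}$. Moreover, $L_i-Q_i$ never decreases. An arrival raises both terms by one, and an activation lowers $Q_i$ by one and $L_i$ by at most one.

We claim that $L_i\ge\kappa_1+\dots+\kappa_i$ after the first part of stage $i$. This is clear for $i=1$. For $i>1$, after the first part of stage $i-1$ we have $Q_i=0$, and by induction
$$L_i-Q_i\ge L_{i-1}\ge\kappa_1+\dots+\kappa_{i-1}.$$
This bound on $L_i-Q_i$ persists. After the first part of stage $i$ we have $Q_i=\kappa_i$, which proves the claim. Taking $i=n-1$ gives $L_{n-1}\ge W$. ∎

### B. Proof of the Upper Bound in Theorem 2

Use the budget (2). Start with $w=1$ ticket per packet and $j=k$. While the broadcast is unfinished, handle each injection as follows.

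1. If $j=0$, raise $w$ by one. The charge $\ell\ge1$ is the largest number of packets missing at any node.
2. Decrease $j$ by one and add the jobs of the new virtual packet.

Step 2 preserves the budget. A cut containing $s$ has deficit zero, and on every other cut $Q(S)$ rises by at least one. Transmissions preserve the budget by Lemma 2.

Consider the raise from $w$ to $w+1$, and let $v\ne s$ be a node missing $\ell$ packets. Just before the raise,
$$w\ell=M(\{v\})\le Q(\{v\})+\sum_{u\ne v}K_u\le\overline W-1 .$$
The last inequality holds because the injection is about to increase $Q(\{v\})$ by one. Thus the charge is at most
$$c_w=\min\left\{k,\left\lfloor(\overline W-1)/w\right\rfloor\right\}.$$

Now suppose that $I\ge\tau(\overline W,k)$ virtual packets have been injected, the virtual queues are empty, and some node $v$ still misses a packet. Let $w$ be the current number of tickets per packet. By (1),
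$$\tau(\overline W,k)\le I+j\le k+\sum_{w'<w}c_{w'}\le\tau(\overline W,k).$$
Equality holds throughout. Hence $j=0$ and $c_w=0$, so $w\ge\overline W$.

On the other hand, $K_v\ge1$, and therefore
$$w\le M(\{v\})\le\sum_{u\ne v}K_u\le\overline W-1 .$$
This is a contradiction. ∎

### C. Proofs of the Lower Bounds in Theorems 2 and 3

Let $s$ be the only source. For $c\ne s$, let $G_c$ be the spanning tree consisting of the link $(s,c)$ and all links $(c,v)$ with $v\notin\{s,c\}$.

> **Lemma 4.** Let $H\subseteq V\setminus\{s\}$ have $N\ge1$ nodes. Let $P_0$ be a set of $k$ present or future packets, none of which is held by a node other than $s$. An adversary using only the graphs $G_c$ with $c\in H$ can ensure the following.
>
> Until $s$ has made $\tau(N,k)$ transmissions of packets from $P_0$, some packet of $P_0$ is missing both at a node of $H$ and at every node outside $H+s$.

*Proof.* The adversary keeps a nonempty set $P$, initially $P_0$. Call a node of $H$ *clean* if it holds no packet of $P$. The adversary maintains two properties:

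- each node of $H$ holds at most one packet of $P$;
- no node outside $H+s$ holds a packet of $P$.

If there is a clean node $c$, the adversary presents $G_c$. The node $c$ has no packet of $P$ to forward. So only $c$ can receive a packet of $P$, and it receives at most one. Both properties persist, and each loss of a clean node uses one transmission by $s$ of a packet from $P_0$.

If there is no clean node and $|P|=i\ge2$, then every node of $H$ holds exactly one packet of $P$. The adversary removes from $P$ a packet held by the most nodes of $H$. This takes no time and makes at least $\lceil N/i\rceil$ nodes clean.

The process stops only when $|P|=1$ and no node is clean. By then, the number of times a clean node has been lost is at least
$$N+\sum_{i=2}^k\lceil N/i\rceil=\tau(N,k).$$
Before that, after any due removal, there is a clean node. Every packet of $P$ is missing at that node and at all nodes outside $H+s$. ∎

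For Theorem 3, take $H=V\setminus\{s\}$. The source transmits at most once per slot, so the broadcast needs $\tau(n-1,k)$ slots. Adding all the links $(v,s)$ makes each graph strongly connected and does not affect the argument.

For Theorem 2, use the same adversary with $n=\overline W+1$. In each slot, inject one virtual packet whose tree is that slot's graph $G_c$. The virtual queues are empty after every slot and $W=\overline W$. The broadcast is unfinished after any number of slots smaller than $\tau(\overline W,k)$. ∎

### D. Proof of Theorem 4

**Part (a).** Put $N=n-1$ and $h=\max\{2,\lceil\sqrt{\ln N}\rceil\}$. Use the budget (3), starting with $j=0$ and no packets. In every slot:

1. If $j=0$, perform the next raise in the cycle described below.
2. Give each new packet one ticket, and add the number of new packets to $j$.
3. Apply TCF and decrease $j$ by one.

At the start of a cycle, its *cohort* consists of the packets that have arrived and belong to no earlier cohort. The cycle has two groups of raises.

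- For $w=1,\dots,h^2-1$, raise every cohort packet from $w$ to $w+1$ tickets, with charge $\lceil N/w\rceil$. From then on these packets are *old*.
- Then, $h^2$ times, give every old packet with $\omega$ tickets another $\lfloor\omega/h\rfloor$ tickets, with charge $\lceil N/h\rceil$.

A raise occurs only when $j=0$, and then each node misses fewer than $N$ tickets. So a node misses at most $N/w$ of the new tickets in a raise of the first kind, and at most $N/h$ in a raise of the second kind. The charges therefore preserve the budget.

Step 2 also preserves the budget. Every charge is positive, so $j\ge1$ in step 3 and Lemma 3 applies.

Every cycle has the same total charge $C$, and
$$C\le N(h+1+2\ln h)+2h^2 .$$

An old packet has at least $h^2$ tickets. Each raise of the second kind therefore multiplies its number of tickets by at least $1+1/h-1/h^2$. Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, one cycle multiplies it by at least $e^{h-3/2}$.

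Let $r=\max\{1,\lceil \ln N/(h-3/2)\rceil\}$. A packet that arrives during cycle $i$ joins the cohort of cycle $i+1$. It has at least $N$ tickets at the end of cycle $i+r$. At that moment $j=0$, so no node can be missing it. Its delay is thus at most the duration of $r+1$ consecutive cycles.

These cycles start with $j=0$, and each slot decreases $j$ by one. If they last at least $L$ slots, then
$$L\le(r+1)C+(1-\epsilon)L+\beta .$$
Their duration is therefore at most $((r+1)C+\beta)/\epsilon$. Finally,
$$(r+1)C\le\left(\frac{\ln N}{h-3/2}+2\right)\Big(N(h+1+2\ln h)+2h^2\Big)=(1+o(1))\,N\ln N .$$

**Part (b).** Let $s$ be the source and $d$ the destination. Put $H=V\setminus\{s,d\}$ and $N=n-2$.

Let $\lfloor(1-\epsilon)t\rfloor$ packets arrive in the first $t$ slots. These arrivals are $(1-\epsilon,1)$-bounded. Since $\epsilon\le1/2$, any $2N$ consecutive slots contain at least $N$ arrivals.

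Suppose a policy guarantees delay at most $\Delta$. Divide time into epochs of $2N+\Delta$ slots. In each epoch, run the adversary of Lemma 4, with $P_0$ the first $N$ packets arriving in that epoch. After it stops, present any graph $G_c$ for the rest of the epoch.

These $N$ packets must reach $d$ within the epoch. So the source transmits them at least $\tau(N,N)\ge N\ln N$ times, and at least $N\ln N-N$ of those transmissions are repetitions.

Consider the first $q$ epochs, which last $t=q(2N+\Delta)$ slots. Every packet that arrived by slot $t-\Delta$ has left the source at least once. The source transmits at most once per slot, so
$$t\ge\lfloor(1-\epsilon)(t-\Delta)\rfloor+q(N\ln N-N).$$
Dividing by $q$ and letting $q\to\infty$ gives
$$\epsilon(2N+\Delta)\ge N\ln N-N .$$
Since $2\epsilon\le1$, it follows that $\Delta\ge N(\ln N-2)/\epsilon$. ∎

### E. Proof of Proposition 1

Put $T=k+n-2$, and fix a graph sequence and a receiver $d\ne s$. Form the time-expanded graph. It has a unit arc from $(u,t-1)$ to $(v,t)$ for each $(u,v)\in E_t$, and an infinite storage arc from $(u,t-1)$ to $(u,t)$ for each node $u$.

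A finite cut separating $(s,0)$ from $(d,T)$ is a chain $R_0\subseteq\dots\subseteq R_T$ of node sets with $s\in R_0$ and $d\notin R_T$. At most $n-2$ of the inclusions are strict. Whenever $R_{t-1}=R_t$, connectivity supplies a unit arc across the cut. The minimum cut is therefore at least $k$, so there are $k$ time-respecting paths from $s$ to $d$ that share no transmission.

Let every transmission be a linear combination of everything its sender holds. Use a separate indeterminate coefficient for each pair consisting of a possible transmission and one of its possible inputs.

By the $k$ paths, some $k\times k$ minor of the transfer matrix to $d$ is a nonzero polynomial in these coefficients, as in [13]. There are finitely many graph sequences of length $T$ and finitely many receivers. Over a large enough field, one choice of coefficients makes all the corresponding minors nonzero. This choice does not depend on the graph sequence, so the code is online.

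For the delay bound, use frames of $L=\lceil(n-2+\beta)/\epsilon\rceil$ slots. At most $L-(n-2)$ packets arrive in a frame, and all of them are delivered during the next frame. ∎
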